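# Rate-Distortion Function of the Sparse Stochastic Block Model under Spectral Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known rate-distortion function of the stochastic block model (SBM) measures error by counting wrong edges. We instead measure it by the operator norm of the error in the adjacency matrix, and allow any real symmetric matrix as the reconstruction. For fixed community parameters and a degree scale $d\to\infty$ with $\log d=o(\log n)$, we determine the rate-distortion function to leading order. If every community has expected degree $d$, an error of $\delta\sqrt d$ with fixed $0<\delta\le2$ costs $(1-\delta^2/4+o(1))\frac{nd}2\log n$ bits. We then show that this is also the worst case at low distortion: if in addition $d/(\log n)^4\to\infty$ and $\delta\le\sqrt2$, every graph of maximum degree at most $d$ can be encoded at this rate. The decoder compensates for the discarded edges by applying a nonlinear function to the eigenvalues of the retained ones.

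## I. Introduction

Practical lossy graph compressors, such as Slim Graph [2], work largely by discarding edges. Their users care less about individual edges than about cuts, eigenvalues and clusters. The operator norm controls such quantities. If an adjacency matrix $A$ and its reconstruction satisfy $\|A-\hat A\|\le D$, then each eigenvalue moves by at most $D$, and the weight between disjoint vertex sets $S,T$ changes by at most $D\sqrt{|S||T|}$.

Lossless compression of the SBM was studied by Abbe [3] and Bhatt et al. [4]. Wafula, Vippathalla, Coon and Badiu [1] found its Hamming rate-distortion function, exactly when the labels are side information and up to $O(n)$ otherwise. They asked how many edges a compressor can afford to prune, and proposed studying distortion measures that preserve structure. Bustin and Shayevitz [5] treat a per-vertex Hamming measure, and Lindström et al. [6] apply rate-distortion ideas to network flows.

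For spectral error, the known results give orders of magnitude. Every graph has an $\varepsilon$-spectral sparsifier with $O(n/\varepsilon^2)$ edges [7]. In the work closest to ours, Carlson, Kolla, Srivastava and Trevisan [8] showed that for $\varepsilon\gg n^{-1/4}$, an $\varepsilon$-spectral sketch needs $(1-o(1))\,n\log n/(500\varepsilon^2)$ bits in the worst case. Their proof compares the operator norm with the Frobenius norm, which loses a constant factor. We know of no earlier sharp spectral rate-distortion function for a sparse graph model.

We prove two results, both to leading order.

- **Random graphs.** Theorem 1 gives the spectral rate-distortion function of any SBM with fixed community parameters and degree scale $d\to\infty$, $d=n^{o(1)}$. With equal expected degrees, an error $D=\delta\sqrt d$ with fixed $\delta\le2$ saves the cost of $nD^2/8$ edges, and no code saves more.
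- **Arbitrary graphs.** Theorem 2 attains the same rate for all graphs of maximum degree at most $d$, provided also that $d\gg(\log n)^4$ and $\delta\le\sqrt2$. Thus half of the worst-case lossless rate gives error $\sqrt{2d}$. Keeping a random half of the edges of a $d$-regular graph and doubling their weights gives error about $2\sqrt d$.

The converse is a counting version of the Alon–Boppana bound [9], [10], [11], built on the greedy spanner construction [12]. The universal decoder adapts operator-norm shrinkage [13], [14], which was developed for low-rank signals in independent noise. Here the signal is an arbitrary graph, and the retained and discarded edges are dependent.

## II. Preliminaries

Graphs are simple and undirected unless stated otherwise, and $e(G)$ is the number of edges of $G$. Logarithms are binary, $\|\cdot\|$ is the operator norm, and "w.h.p." means with probability tending to one. The estimate $\sum_{i\le m}\binom Ni\le(eN/m)^m$ gives

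$$\#\{\text{graphs on }[n]\text{ with at most }m\text{ edges}\}\le n^m e^{n/2}.\tag{1}$$

So a set of at most $m$ edges can be sent in $m\log n+O(n)$ bits.

### A. Stochastic Block Model (SBM)

Fix a probability vector $\mathbf p=(p_1,\dots,p_k)$ with positive entries and a nonzero symmetric matrix $\mathbf C=(c_{lm})$ with nonnegative entries. In $\mathrm{SBM}(n,\mathbf p,\frac dn\mathbf C)$, the labels $\mathbf X=(X_1,\dots,X_n)$ are i.i.d. with law $\mathbf p$. Given the labels, each pair $uv$ is an edge of $G_n$ independently with probability $\frac dn c_{X_uX_v}$. The case $k=1$, $c_{11}=1$ is the Erdős–Rényi (ER) model. Throughout, we assume

$$d\to\infty,\qquad \log d=o(\log n),\tag{2}$$

and write

$$\bar c=\mathbf p^T\mathbf C\mathbf p,\qquad B_n=\tfrac{nd}2\log n .$$

The entropy formula of [3] gives $H(G_n)=(\bar c+o(1))B_n$. Note that $n\log n=o(B_n)$.

### B. Rate-Distortion Theory

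Let $A$ be the adjacency matrix of $G_n$. A reconstruction is any real symmetric $n\times n$ matrix; it need not be sparse or nonnegative. Define

$$R_{G_n}(D)=\inf\{I(G_n;\hat A):\ \|A-\hat A\|\le D\text{ almost surely}\}.$$

For $\beta\in(0,1)$, let $R^\beta_{G_n}(D)$ be the logarithm of the size of the smallest codebook that contains a matrix within distance $D$ of $A$ with probability at least $1-\beta$. Let $N(n,d,D)$ be the size of the smallest codebook that contains such a matrix for every graph on $[n]$ of maximum degree at most $d$.

### C. Random Matrices

We use three known results.

**Fact 1** (random lifts [16, Theorem 3.9]). *Take a loopless multigraph with a bounded number of vertices and $N^{o(1)}$ edges. Replace each vertex by a cell of $N$ vertices, and each edge by an independent uniform perfect matching between two cells. Restrict the resulting adjacency matrix to vectors that sum to zero on each cell. W.h.p. its norm exceeds that of the universal covering forest by at most $1$.*

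This is the cited theorem for a linear polynomial. Its failure probability is at most $1/N$ times a polynomial in the size of the multigraph.

**Fact 2** ([17, Section 2.3], building on [18]). *Let $X=X_0+\sum_e\epsilon_eX_e$, where the $\epsilon_e$ are independent uniform signs and the matrices are deterministic and Hermitian, of dimension $N\to\infty$. Suppose that the $X_e$ are orthogonal in the Hilbert–Schmidt inner product, that $\|\sum_eX_e^2\|=O(1)$, and that $\max_e\|X_e\|_{\rm HS}=o((\log N)^{-2})$. Then w.h.p. the spectrum of $X$ lies within $o(1)$ of the spectrum of $X_0\otimes1+\sum_eX_e\otimes s_e$, where the $s_e$ are free standard semicircular elements.*

We take $s_e=\ell_e+\ell_e^*$, where the $\ell_e$ are the creation operators on full Fock space. They are isometries with orthogonal ranges.

**Fact 3** (linearization [19, Theorem 2.2]). *Let $(x_1,x_2)$ and $(y_1,y_2)$ be self-adjoint pairs in unital $C^*$-algebras. Suppose that for all Hermitian matrices $c_0,c_1,c_2$ of a common size, the spectrum of $c_0\otimes1+\sum c_i\otimes y_i$ is contained in that of $c_0\otimes1+\sum c_i\otimes x_i$. Then $x_i\mapsto y_i$ extends to a unital $*$-homomorphism between the generated $C^*$-algebras.*

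## III. Spectral Rate-Distortion Function of the SBM

A *profile* consists of a finite set of types $t$ and a symmetric array $(\nu_{tt'})$. Each type has a label $l(t)\in[k]$, a mass $\pi_t>0$ and a weight $\gamma_t>0$. We require

$$\sum_{t:\,l(t)=l}\pi_t=p_l\quad(l\in[k]),\qquad 0\le\nu_{tt'}\le c_{l(t)l(t')}.$$

The profile is *$\delta$-feasible* if

$$\frac1{\gamma_t}+\sum_{t'}\pi_{t'}\nu_{tt'}\gamma_{t'}\le\delta\qquad\text{for all }t.\tag{3}$$

Its *value* is $\sum_{t,t'}\pi_t\pi_{t'}\nu_{tt'}$. Let $s(\delta)$ be the supremum of the values of $\delta$-feasible profiles.

Here $\nu$ is the intensity of the discarded edges. Condition (3) bounds the norm of the tree that those edges form locally, as in Lehner's formula [15].

**Theorem 1 (spectral RDF of the SBM).** *Fix $\mathbf p$, $\mathbf C$, $\delta>0$ and $\beta\in(0,1)$. Let $G_n\sim\mathrm{SBM}(n,\mathbf p,\frac dn\mathbf C)$, with $d$ satisfying (2).*

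1. *Both $R_{G_n}(\delta\sqrt d)$ and $R^\beta_{G_n}(\delta\sqrt d)$ equal*
$$\big(\bar c-s(\delta)+o(1)\big)\,\frac{nd}2\log n .$$
2. *We have $s(\delta)\le\delta^2/4$. Equality holds if some symmetric matrix $\mathbf V$, with $0\le\mathbf V\le\mathbf C$ entrywise, satisfies $\mathbf V\mathbf p=\frac{\delta^2}4\mathbf 1$. In particular, if $\mathbf C\mathbf p=\mathbf 1$, as in the ER model, both rates equal*
$$\Big(\big(1-\tfrac{\delta^2}4\big)_++o(1)\Big)\frac{nd}2\log n.\tag{4}$$

*Proof.* See Section IV-A. ∎

**Remark 1.** If $\mathbf C$ is diagonal, the argument for part 2 applies within each community and gives $s(\delta)=\sum_lp_l\min\{p_lc_{ll},\delta^2/4\}$. This is reverse water-filling on degrees. Under Hamming distortion, the water-filling is on edge probabilities [1].

The next theorem needs no probabilistic model for the graph.

**Theorem 2 (worst-case RDF).** *Let the integer $d$ satisfy (2) and $d/(\log n)^4\to\infty$. For every fixed $0<\delta\le\sqrt2$,*

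$$\log N(n,d,\delta\sqrt d)=\Big(1-\frac{\delta^2}4+o(1)\Big)\frac{nd}2\log n .$$

*The right side is a lower bound for every fixed $\delta\le2$, but it is not tight when $\delta^2>24/7$.*

*Proof.* See Section IV-B. ∎

Work on sparsification usually imposes a relative criterion on the Laplacian $L$:

$$(1-\varepsilon)L\preceq\hat L\preceq(1+\varepsilon)L.\tag{5}$$

**Corollary 1.**

1. *In Theorem 1, suppose that $\mathbf C\mathbf p=\mathbf 1$ and $d/\log n\to\infty$. Then (4) is also the least fixed-length rate at which (5) can be met with $\varepsilon=\delta/\sqrt d$ and probability at least $1-\beta$.*
2. *Let $\varepsilon\to0$ with $\log(1/\varepsilon)=o(\log n)$. A code that yields a matrix satisfying (5) for every graph on $[n]$ needs $(\frac12-o(1))\,n\log n/\varepsilon^2$ bits in the worst case. A sketch that only reports every $x^TLx$ within a factor $1\pm\varepsilon$, as in [8], needs $(\frac18-o(1))\,n\log n/\varepsilon^2$ bits.*

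*Proof.* See Section IV-C. ∎

## IV. Proofs of Theorem 1, Theorem 2 and Corollary 1

### A. Proof of Theorem 1

We begin with part 2. Multiply (3) by $\pi_t/\gamma_t$ and sum over $t$. By the symmetry of $\nu$ and the inequality $x+1/x\ge2$,

$$\sum_{t,t'}\pi_t\pi_{t'}\nu_{tt'}\le\sum_{t,t'}\pi_t\pi_{t'}\nu_{tt'}\frac{\gamma_{t'}}{\gamma_t}\le\sum_t\pi_t\Big(\frac\delta{\gamma_t}-\frac1{\gamma_t^2}\Big)\le\frac{\delta^2}4 .$$

For equality, use one type per label, with $\nu=\mathbf V$ and $\gamma_t=2/\delta$. If $\mathbf C\mathbf p=\mathbf 1$ and $\delta\le2$, take $\mathbf V=\frac{\delta^2}4\mathbf C$. Since $s$ is nondecreasing and at most $\bar c=1$, part 1 then gives (4).

Replacing $(\nu,\gamma)$ by $(\nu/x^2,x\gamma)$ also shows that

$$s(x\delta)\le x^2s(\delta)\qquad(x\ge1).\tag{6}$$

In particular, $s$ is continuous.

We now prove the lower bound in part 1. Put $D=\delta\sqrt d$. Fix $\eta\in(0,1)$ and an integer $r\ge2$ with $(1+\eta)^{1-2r}\le\eta^2/4$. Call a cycle *short* if its length is at most $2r+1$.

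*Step 1: typical graphs.* Let $\mathcal G$ be the set of graphs $G$ with the following properties, where the $o(1)$ terms are fixed sequences that tend to zero slowly.

- (a) $e(G)=(\bar c+o(1))nd/2$, and the maximum degree is at most $\Delta:=d\log n$.
- (b) At most $\sqrt n$ edges lie on short cycles.
- (c) There is a labelling with proportions $\mathbf p+o(1)$ such that, for all equal or disjoint sets $S,S'$ contained in label classes $l,l'$,
$$e_G(S,S')\le c_{ll'}\tfrac dn|S||S'|+nd^{2/3}.$$

Here $e_G(S,S')$ counts ordered adjacent pairs. W.h.p. $G_n\in\mathcal G$. Indeed, (a) follows from Chernoff bounds. For (b), the expected number of short cycles is $O(d^{2r+1})=n^{o(1)}$. For (c), Bernstein's inequality gives failure probability $e^{-\Omega(nd^{1/3})}$ for each of at most $4^n$ pairs of sets. Moreover, each $G\in\mathcal G$ satisfies

$$\mathbb P(G_n=G)\le\big(\tfrac dn\max_{l,m} c_{lm}\big)^{e(G)}=2^{-(\bar c+o(1))B_n}.\tag{7}$$

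*Step 2: splitting a graph near a codeword.* Fix a symmetric matrix $M$, and suppose $G\in\mathcal G$ satisfies $\|A_G-M\|\le D$. Each row of $M$ then has length at most $\sqrt\Delta+D\le2\sqrt\Delta$. Let $F$ be the graph of pairs $u\ne v$ with $|M_{uv}|>\Delta^{-r-1}$. It depends only on $M$ and has maximum degree at most $4\Delta^{2r+3}$.

Start with an empty graph $Z$, and scan the edges of $G$ that lie on no short cycle. Add $uv$ to $Z$ if the distance from $u$ to $v$ in the current graph $F\cup Z$ exceeds $2r$.

Every rejected edge joins vertices within distance $2r$ in the final graph $F\cup Z$. There are $n^{1+o(1)}$ such pairs, and they have at most $2^{o(B_n)}$ subsets of size $O(nd)$. Together with (b), this shows:

$$\text{given }M\text{ and }Z,\text{ there are at most }2^{o(B_n)}\text{ possibilities for }G.\tag{8}$$

*Step 3: balls of $Z$ have small norm.* Let $T_u$ be a breadth-first tree of the radius-$r$ ball about $u$ in $Z$. It is an induced subgraph of $G$, since a chord would put an edge of $Z$ on a short cycle.

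No two of its vertices are adjacent in $F$. Otherwise the last edge added to the tree path between them would have been rejected.

Since $T_u$ has at most $\Delta^{r+1}$ vertices, the off-diagonal part of $M$ on $T_u$ has norm at most $1$. Hence $\|A_{T_u}-\Lambda\|\le D+1$ for a diagonal matrix $\Lambda$. Conjugating by the signs of the bipartition of the tree gives $\|A_{T_u}+\Lambda\|\le D+1$. Averaging the two,

$$\|A_{T_u}\|\le\lambda:=D+1 .$$

*Step 4: $Z$ yields a feasible profile.* Set $z=(1+\eta)\lambda$. For a tree $T$ with root $o$ and norm at most $\lambda$, define

$$g(T)=\big[(z-A_T)^{-1}\big]_{oo}=\sum_{j\ge0}z^{-j-1}(A_T^j)_{oo}.$$

Then $1/z\le g(T)\le1/(\eta\lambda)$. The Schur complement formula gives $1/g(T)=z-\sum g(T')$, where the sum is over the branches $T'$ at the children of $o$.

Let $g_u=g(T_u)$, and let $T_{v\to u}$ be the branch of $T_u$ at a neighbour $v$. It is obtained from $T_v$ by two deletions.

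First delete the branch at $u$. This increases $1/g$ by at most $1/(\eta\lambda)$. Since $1/g\ge\eta\lambda\to\infty$, it changes $g$ by a factor $1-o(1)$.

Then delete level $r$. This affects only closed walks of length at least $2r$, so it lowers $g$ by at most $(1+\eta)^{-2r}/(\eta\lambda)\le\eta/(4z)$.

Thus $g_v\le(1+\eta)g(T_{v\to u})$ for large $n$, and

$$\frac1{g_u}+\sum_{v:\,uv\in Z}g_v\le(1+\eta)z .$$

Round $\sqrt d\,g_u$ up to an integer power $\gamma_u$ of $1+\eta$. The $\gamma_u$ take a bounded number of values and satisfy

$$\frac1{\gamma_u}+\frac1d\sum_{v:\,uv\in Z}\gamma_v\le(1+\eta)^3\delta+o(1).\tag{9}$$

Partition the vertices into classes $S_t$ according to $\gamma_u$ and the label from (c). Put

$$\pi_t=\frac{|S_t|}n,\qquad \nu_{tt'}=\frac{e_Z(S_t,S_{t'})}{nd\,\pi_t\pi_{t'}} .$$

The value of this array is $2e(Z)/(nd)$. Averaging (9) over $S_t$ gives (3) with right side $(1+\eta)^3\delta+o(1)$.

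Two adjustments turn it into a profile. Truncate $\nu_{tt'}$ at $c_{l(t)l(t')}$, which by (c) lowers the value by $O(d^{-1/3})$. Then rescale the $\pi_t$ by factors $1+o(1)$ so that the label masses are exactly $\mathbf p$. For large $n$ the result is $(1+\eta)^4\delta$-feasible. By (6),

$$e(Z)\le\big((1+\eta)^8s(\delta)+o(1)\big)nd/2.\tag{10}$$

*Step 5: counting.* Combine (1), (7), (8) and (10), and let $\eta\to0$. Uniformly in $M$,

$$\mathbb P\big(G_n\in\mathcal G,\ \|A-M\|\le D\big)\le\omega_n,\qquad \omega_n=2^{-(\bar c-s(\delta)-o(1))B_n}.$$

A codebook that succeeds with probability $1-\beta$ therefore has at least $(1-\beta-o(1))/\omega_n$ elements.

If instead $\|A-\hat A\|\le D$ almost surely, consider the event $\{G_n\in\mathcal G,\ \|A-\hat A\|\le D\}$. It has probability $1-o(1)$ under the joint law and at most $\omega_n$ under the product of the marginals. Data processing gives $I(G_n;\hat A)\ge(1-o(1))\log(1/\omega_n)-1$. Both lower bounds follow.

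**Achievability of the lower bound.** Fix $\delta'<\delta$, a $\delta'$-feasible profile of value $s'$, and a large integer $J$. Put $N=\lfloor n/J\rfloor$. For each type $t$, choose $\lceil\pi_tJ\rceil-1$ cells of $N$ vertices with label $l(t)$, all cells being disjoint. This is possible w.h.p., and we condition on such labels.

For distinct cells $a,b$ of types $t,t'$, let $\kappa_{ab}=\lfloor\nu_{tt'}dN/n\rfloor$, and let $\kappa_{aa}=0$. Let $Q$ be the matrix that equals $\kappa_{ab}/N$ on $a\times b$ and is zero outside the cells. Independent thinning of $G_n$ gives a subgraph $Z$ whose edges are independent with probabilities $Q_{uv}$. W.h.p. $e(Z)=m_*+o(nd)$, where

$$m_*=N\sum_{a<b}\kappa_{ab}=\big(s'-O(1/J)-o(1)\big)nd/2 .$$

We will replace $Z$ by a nearby multigraph whose spectrum is under control.

*Step 1: random lifts have small error.* Let $Z^*$ be the union of $\kappa_{ab}$ independent uniform perfect matchings between each pair of cells $a,b$. In the universal covering forest, assign $g_x=\gamma_t/\sqrt d$ to each vertex $x$ of type $t$, and root each tree. For a real function $\phi$ and a child $y$ of $x$,

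$$2|\phi(x)\phi(y)|\le g_y\phi(x)^2+\phi(y)^2/g_y .$$

Summing over edges bounds the norm of the forest by $\max_x(1/g_x+\sum_{y\sim x}g_y)$. By (3), this is at most $\delta'\sqrt d$.

The matrix $A_{Z^*}-Q$ vanishes on vectors that are constant on cells, and $Q$ vanishes on their orthogonal complement. By Fact 1, w.h.p. $\|A_{Z^*}-Q\|\le D$. Also, w.h.p. $Z^*$ has at most $\sqrt n$ repeated edges, since their expected number is $O(d^2)$.

Call a family of matchings *good* if it has both properties. Let $\mathcal Z$ be the set of simple graphs underlying good families.

*Step 2: $\mathcal Z$ is not too unlikely for $Z$.* Consider a pair of cells with $\kappa=\kappa_{ab}\ge1$. It carries $(N!)^\kappa\ge(N/e)^{\kappa N}$ ordered families of matchings.

By Brègman's theorem [20], a bipartite graph with $N$ vertices per side and degrees at most $j$ has at most $(j!)^{N/j}$ perfect matchings. Removing one matching at a time shows that a given multigraph arises from at most

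$$\prod_{j\le\kappa}(j!)^{N/j}=(\kappa/e^2)^{\kappa N}e^{O(N\log^2(2\kappa))}$$

families. Its underlying simple graph equals this block of $Z$ with probability at least

$$(\kappa/N)^{\kappa N}(1-\kappa/N)^{N^2}=\big(\kappa/(eN)\big)^{\kappa N}e^{-O(\kappa^2)}.$$

At least half of all families are good, and each element of $\mathcal Z$ underlies at most $n^{2\sqrt n}$ good multigraphs. When we multiply over pairs of cells, the main factors cancel, leaving

$$\mathbb P(Z\in\mathcal Z)\ge e^{-O(n\log^2d)}.$$

*Step 3: $Z$ is close to a good lift.* Talagrand's inequality for product measures [21] states that $\mathbb P(Z\in\mathcal Z)\,\mathbb P(d_T(Z,\mathcal Z)\ge x)\le e^{-x^2/4}$, where

$$d_T(Z,\mathcal Z)=\sup_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \min_{Z'\in\mathcal Z}\sum_{e\in Z\triangle Z'}\alpha_e .$$

Take $x^2=n\sqrt d$, and let $\alpha$ be constant on the edges of $Z$ and zero elsewhere. Then w.h.p. some good $Z^*$ contains all but $x\sqrt{e(Z)}=o(nd)$ edges of $Z$. Since $Z^*$ has $m_*$ edges counted with multiplicity, $o(nd)$ insertions and deletions turn $Z$ into $Z^*$.

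*Step 4: the code.* Send the cells in $O(n)$ bits, then the edges of $G_n\setminus Z$, then these insertions and deletions. The decoder can form

$$\hat A=(A-A_Z)+(A_Z-A_{Z^*})+Q,$$

whose error is $A_{Z^*}-Q$. By (1), the message has $(\bar c-s'+O(1/J)+o(1))B_n$ bits. The possible outputs form a codebook, which an encoder can search without knowing the labels.

Let $J\to\infty$, $s'\to s(\delta')$ and $\delta'\to\delta$. This proves the upper bound on $R^\beta_{G_n}$.

For $R_{G_n}$, output $A$ itself whenever the codebook fails. This adds at most $1+O(\log n)\,\mathbb E[(1+e(G_n))\mathbb 1_{\rm fail}]$ to the entropy, which is $o(B_n)$ by Cauchy–Schwarz. The bound $I(G_n;\hat A)\le H(\hat A)$ completes the proof. ∎

### B. Proof of Theorem 2

An ER graph with degree parameter $d-d^{2/3}$ has maximum degree at most $d$ w.h.p. Theorem 1 therefore gives the lower bound for all $\delta\le2$.

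For the claim of non-tightness, take any graph with $\lfloor n/2\rfloor$ vertices and degrees at most $\lfloor d/2\rfloor$. Double each vertex and replace each edge by a $K_{2,2}$. On vectors that are constant on the pairs, the new adjacency matrix acts as twice the old one. Compressing codewords to that subspace gives

$$N(n,d,D)\ge N(\lfloor n/2\rfloor,\lfloor d/2\rfloor,D/2).$$

Hence $\log N(n,d,\delta\sqrt d)\ge(\frac14(1-\delta^2/8)-o(1))B_n$. This coefficient exceeds $1-\delta^2/4$ when $\delta^2>24/7$.

**Achievability of the lower bound.** The encoder first describes locally dense subgraphs, which are cheap. What remains looks spectrally like a tree near each vertex, though it may still have many large eigenvalues. We show that the retained edges let the decoder correct for all of them.

Fix $\eta\in(0,1)$. A graph is *$(\eta,r)$-thin* if every subgraph $F$ contained in a ball of radius $r$ satisfies $e(F)\le(2-\eta)|V(F)|$. Let $f$ be the odd continuous function with

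$$f(y)=0\quad(|y|\le2),\qquad f(\theta+\theta^{-1})=\theta\min\{1,(\theta-1)/\eta\}\quad(\theta\ge1).$$

**Lemma 1.** *Let $A$ be the adjacency matrix of an $(\eta,r)$-thin graph with all degrees in $\{q,q+1\}$. For fixed $j$, as $q,r\to\infty$, the entry $q^{-j/2}(A^j)_{uu}$ tends to the $j$th moment of the standard semicircle law, uniformly in the graph and in $u$.*

*Proof.* Implicit constants depend on $\eta$ and $j$. Let $X$ be a set of vertices within distance $r-1$ of $u$. Call an edge at $X$ *crowded* if its other end lies in $X$ or has at least two neighbours in $X$. If there are $m$ crowded edges, they span at most $|X|+m/2$ vertices. Thinness gives $m\le(2-\eta)(|X|+m/2)$, so

$$m\le4|X|/\eta.\tag{11}$$

Let $S_i$ be the sphere of radius $i\le j$ about $u$. Apply (11) to the ball of radius $i$, which has $O(q^i)$ vertices. All but $O(q^i)$ edges at $S_i$ then lead to vertices of $S_{i+1}$ with exactly one neighbour in $S_i$. Hence $|S_{i+1}|=q|S_i|+O(q^i)$, and $|S_i|=(1+o(1))q^i$.

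For $i\ge1$ consider

$$\zeta=A\mathbf 1_{S_i}-\mathbf 1_{S_{i+1}}-q\mathbf 1_{S_{i-1}}.$$

Its entries have size at most $q+1$. On $S_{i-1}$ its $\ell^1$ norm is $O(q^{i-1})$, because the ball of radius $i-1$ spans $O(q^{i-1})$ edges. On $S_i\cup S_{i+1}$ it is nonnegative, with sum $O(q^i)$ by (11). It vanishes elsewhere.

Let $W$ be the set of vertices in $S_i\cup S_{i+1}$ where $\zeta>\sqrt q$. Then $|W|=O(q^{i-1/2})$. Every edge from $W$ to $S_i$ is crowded for $X=W\cup S_{i-1}$, since its end in $S_i$ also has a neighbour in $S_{i-1}$. By (11), $\sum_W\zeta=O(q^{i-1/2})$. These estimates give $\|\zeta\|_2^2=O(q^{i+1/2})$.

With $\sigma_i=q^{-i/2}\mathbf 1_{S_i}$ and $\sigma_{-1}=0$, we have shown that

$$\|q^{-1/2}A\sigma_i-\sigma_{i+1}-\sigma_{i-1}\|_2=o(1).\tag{12}$$

Every nonempty subgraph of the ball of radius $j+1$ has a vertex of degree at most $3$. The ball can therefore be oriented with out-degrees at most $3$, and its adjacency matrix has norm at most $2\sqrt{3(q+1)}$. So (12) can be iterated $j$ times with total error $o(1)$.

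The limit of $q^{-j/2}(A^j)_{uu}$ is thus the number of closed walks of length $j$ from $0$ on the half-line $\{0,1,2,\dots\}$. This is the semicircle moment. ∎

The next lemma is the main step. Let $\mu$ be the semicircle law of variance $1/2$. The hypothesis on $b$ is the usual relation for a free creation operator [22]. The operator $a$ may have arbitrary spectrum outside the support of $\mu$.

**Lemma 2.** *Let $a=a^*$ and $b$ be bounded operators on a Hilbert space, with $b^*\psi(a)b=(\int\psi\,d\mu)\,1$ for every polynomial $\psi$. Put $S=(b+b^*)/\sqrt2$. Then*

$$\|a-S-f(a+S)\|\le2+\eta .$$

*Proof. Step 1: decomposing the space.* The orthonormal polynomials $U_j$ of $\mu$ satisfy $xU_j=(U_{j+1}+U_{j-1})/\sqrt2$, with $U_{-1}=0$. By hypothesis, the operators $V_j=U_j(a)b$, $j\ge0$, are isometries with orthogonal ranges. Let $P$ project onto the closed sum of these ranges, and put

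$$P_0=1-P,\qquad T=\sum_{j\ge0}V_{j+1}V_j^* .$$

Then $P$ commutes with $a$, and

$$aP=(T+T^*)/\sqrt2,\qquad T^*T=P,\qquad T^*b=0 .$$

The operators $\ell_\pm=(T\pm bP)/\sqrt2$ satisfy

$$\ell_\pm^*\ell_\pm=P,\qquad\ell_+^*\ell_-=0,\qquad\ell_\pm^*bP_0=0,\tag{13}$$

$$a\pm S=aP_0\pm\frac{bP_0+P_0b^*}{\sqrt2}+\ell_\pm+\ell_\pm^*.\tag{14}$$

An arbitrarily small norm perturbation of $aP_0$ gives the range of $P_0$ an orthonormal basis of eigenvectors of $a$. This does not affect the hypothesis, so by continuity we may assume such a basis exists.

For each basis vector $\xi$, with eigenvalue $\alpha$, define the *chain*

$$e_0=\xi,\qquad e_j=\ell_+^{\,j-1}b\xi\quad(j\ge1).$$

By (13), the vectors of all chains are orthonormal. By (14), each chain spans an invariant subspace of $a+S$. On it, $a+S$ is the Jacobi matrix $J_\alpha$ with diagonal $(\alpha,0,0,\dots)$ and off-diagonal $(1/\sqrt2,1,1,\dots)$. On the orthogonal complement of all chains, $a+S=\ell_++\ell_+^*$ has norm at most $2$, so $f(a+S)$ vanishes there.

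*Step 2: reduction to one chain.* Let $x$ have coordinates $x_j=x_j^\xi$ on the chain of $\xi$. The vectors $e_j$ with $j\ge1$ lie in the range of $P$ and are orthogonal to the range of $\ell_-$. Therefore

$$|\langle x,(\ell_-+\ell_-^*)x\rangle|\le\|Px\|^2+\|\ell_-^*x\|^2\le2\|Px\|^2-\sum_\xi\sum_{j\ge1}|x_j^\xi|^2.\tag{15}$$

The rest of the quadratic form of $a-S-f(a+S)$ is a sum over chains of the terms

$$\mathcal Q_\xi=\alpha|x_0|^2-\sqrt2\,\mathrm{Re}(\bar x_0x_1)-\langle x^\xi,f(J_\alpha)x^\xi\rangle .$$

Put $y_0=\sqrt2x_0$ and $y_j=x_j$ for $j\ge1$, and write $\mathcal Q_\xi=\langle y,\Xi y\rangle$. It suffices to prove

$$\|\Xi\|\le1+\eta/2,\tag{16}$$

because (15) and (16) together bound the whole form by $(2+\eta)\|x\|^2$.

*Step 3: proof of (16).* Since $f$ is odd, the substitution $y_j\mapsto(-1)^jy_j$ lets us assume $\alpha\ge0$. The first two terms of $\mathcal Q_\xi$ have the matrix

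$$\Xi_0=\begin{pmatrix}\alpha/2&-1/2\\-1/2&0\end{pmatrix}\oplus0,\qquad\|\Xi_0\|\le1+\tfrac12\big(\alpha-\tfrac32\big)_+ .$$

The essential spectrum of $J_\alpha$ is $[-2,2]$. An eigenvalue outside it has the form $u+1/u$ with $0<|u|<1$. The eigenvalue equation forces the eigenvector to be proportional to $e_0+2^{-1/2}\sum_{j\ge1}u^je_j$, and forces $\alpha=1/u+u/2$.

If $\alpha\le3/2$, there is no such $u$. Then $\Xi=\Xi_0$, and (16) holds.

If $\alpha>3/2$, there is exactly one such $u$, and it is positive. The eigenvector above has squared norm $(2-u^2)/(2(1-u^2))$. Set

$$w=(1,u,u^2,\dots),\qquad c=\frac{1-u^2}{u(2-u^2)},\qquad\chi=\min\{1,(u^{-1}-1)/\eta\}.$$

Then $\Xi=\Xi_0-\chi c\,ww^T$. We claim that $\Xi_1=\Xi_0-c\,ww^T$ has norm $1$.

For $\lambda=\pm1$, the leading $2\times2$ block of $\lambda-\Xi_0$ has determinant $\frac34-\frac{\lambda\alpha}2\ne0$. Hence

$$\begin{aligned}
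w^T(\lambda-\Xi_0)^{-1}w&=\frac{\lambda-u+(\lambda-\alpha/2)u^2}{3/4-\lambda\alpha/2}+\frac{\lambda u^4}{1-u^2}\\
&=-\frac{u(2-2\lambda u+u^2)}{1-\lambda u}+\frac{\lambda u^4}{1-u^2}=-\frac1c .
\end{aligned}$$

So $(\lambda-\Xi_0)^{-1}w$ is an eigenvector of $\Xi_1$ with eigenvalue $\lambda$, for both signs. As $\Xi_1$ has rank at most $3$, its only other nonzero eigenvalue is its trace,

$$\frac\alpha2-\frac c{1-u^2}=-\frac{u^3}{4(2-u^2)}\in\big[-\tfrac14,0\big].$$

This proves the claim, and (16) follows when $\chi=1$.

If $\chi<1$, then $\alpha-\frac32\le u^{-1}-1<\eta$, so $\|\Xi_0\|\le1+\eta/2$. Since $\Xi$ is a convex combination of $\Xi_0$ and $\Xi_1$, (16) holds again. ∎

**Lemma 3.** *Consider a sequence of $(\eta,r)$-thin graphs on $N\to\infty$ vertices, with all degrees in $\{q,q+1\}$, where $r\to\infty$ and $q/(\log N)^4\to\infty$. Keep each edge independently with probability $1/2$. Let $K$ and $Z$ be the adjacency matrices of the kept and discarded edges, and put $\tau=\sqrt{q/2}$. Then w.h.p.*

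$$\|Z-\tau f(K/\tau)\|\le(2+2\eta)\tau .$$

*Proof.* Let $E_e$ be the adjacency matrix of the single edge $e$. Let $\epsilon_e=1$ if $e$ is kept and $\epsilon_e=-1$ otherwise. Put

$$a=\frac{K+Z}{\sqrt{2q}},\qquad S=\frac1{\sqrt{2q}}\sum_e\epsilon_eE_e,\qquad b=\frac1{\sqrt q}\sum_eE_e\otimes\ell_e .$$

Then $K/\tau=a+S$ and $Z/\tau=a-S$. The free model of $S$ in Fact 2 is $(b+b^*)/\sqrt2$. Since $\|b\|=1+o(1)$, w.h.p. $\|S\|\le2$.

*Step 1: truncation.* The function $\varphi(y)=y-f(y)$ is continuous and vanishes at infinity, and

$$a-S-f(a+S)=\varphi(a+S)-2S .$$

Let $a_M$ be $a$ with its eigenvalues clipped to $[-M,M]$. The resolvents of $a$ and $a_M$ at $3i$ differ by at most $2/M$. When $\|S\|\le2$, the identity

$$(3i-a-S)^{-1}=\big(1-(3i-a)^{-1}S\big)^{-1}(3i-a)^{-1}$$

shows that the resolvents of $a+S$ and $a_M+S$ differ by $O(1/M)$.

By Stone–Weierstrass, $\varphi$ is a uniform limit of polynomials in $(3i-y)^{-1}$ and its conjugate. We can therefore fix $M\ge2$, depending only on $\eta$, such that $\|\varphi(a+S)-\varphi(a_M+S)\|\le\eta/2$. It remains to show that w.h.p.

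$$\|a_M-S-f(a_M+S)\|\le2+3\eta/2.\tag{17}$$

*Step 2: the hypothesis of Lemma 2.* For any matrix $Y$,

$$b^*(Y\otimes1)b=\frac1q\sum_eE_eYE_e\otimes1 .$$

The matrix on the right has diagonal entries $\frac1q\sum_{v\sim u}Y_{vv}$. Its off-diagonal entries are $Y_{vu}/q$ on edges $uv$ and zero elsewhere. Their absolute row and column sums are at most $\sqrt{q+1}\,\|Y\|/q$.

Take $Y=\psi(a_M)$ for a polynomial $\psi$. This is a fixed bounded continuous function of $a$. By Lemma 1 and the method of moments, $Y_{vv}\to\int\psi\,d\mu$ uniformly in $v$. Hence

$$\Big\|b^*(\psi(a_M)\otimes1)b-\int\psi\,d\mu\Big\|\to0.\tag{18}$$

*Step 3: passage to the limit.* For fixed Hermitian $c_0,c_1,c_2$, Fact 2 applies to $c_0\otimes1+c_1\otimes a_M+c_2\otimes S$, whose random summands have Hilbert–Schmidt norm $O(q^{-1/2})$. A diagonal argument gives events $\Omega_N$, of probability tending to one, on which its conclusion holds asymptotically for every triple in a countable dense set of triples of all sizes.

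Suppose that along a subsequence some outcomes in $\Omega_N$ violate (17). Take $C^*$-ultraproducts along this subsequence, both of the pairs $(a_M,S)$ and of the pairs $(a_M\otimes1,b)$. In an ultraproduct, norms are ultralimits of norms, and so are distances to the spectra of self-adjoint elements.

By (18), the second limit pair satisfies the hypothesis of Lemma 2 in any faithful unital representation. The spectral inclusions hold exactly in the limit, and they extend to all triples by continuity.

Fact 3 now gives a $*$-homomorphism from the limit of $(a_M\otimes1,(b+b^*)/\sqrt2)$ to the limit of $(a_M,S)$. Such a map is contractive and respects continuous functional calculus. By Lemma 2, the left side of (17) has ultralimit at most $2+\eta$, a contradiction. ∎

**The code.** Fix $0<\rho<\delta^2/4$, so that $\rho<1/2$. Choose $\eta$ small enough that

$$\frac1{2-\eta}\le1-\rho,\qquad(2+2\eta)\sqrt\rho<\delta.\tag{19}$$

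Choose $r\to\infty$ with $r\log d=o(\log n)$, and put $q=\lceil2\rho(d+1)\rceil$. Let $G$ be any graph on $[n]$ of maximum degree at most $d$.

*Step 1: send the dense parts.* While the current graph is not $(\eta,r)$-thin, choose a violating subgraph $F$, send it, and remove its edges. It has at most $d^{r+1}$ vertices. Listing these vertices, and then its edges by their positions in that list, costs

$$|V(F)|\lceil\log n\rceil+O(e(F)\,r\log d)\le(1-\rho+o(1))\,e(F)\log n$$

bits, by (19). Let $G_1$ be the thin graph that remains.

*Step 2: reduce the degree.* By Vizing's theorem, $G_1$ is a union of $d+1$ disjoint matchings. Let $G_2$ be the union of the $q$ largest. It is thin, has maximum degree at most $q$, and satisfies $e(G_2)\ge2\rho\,e(G_1)$. Send $G_1\setminus G_2$ and the degrees of $G_2$.

*Step 3: pad.* Fix a $q$-regular graph of girth greater than $2r+1$ with $q^{O(r)}=n^{o(1)}$ vertices [23], and mark one of its vertices. Reserve $q$ private copies of it for each $u\in[n]$. Join $u$ to the marked vertices of its first $q-\deg_{G_2}(u)$ copies.

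The padded graph $H$ has $n^{1+o(1)}$ vertices and all degrees in $\{q,q+1\}$. Inside a ball of radius $r$, the added parts are trees attached by at most one edge each. They contribute no more edges than vertices to any subgraph, so $H$ is thin. The decoder knows all the added edges.

*Step 4: halve.* Toss a fair coin for each edge of $H$. W.h.p. the conclusion of Lemma 3 holds and at most $e(G_2)/2+n$ edges of $G_2$ are kept. This is uniform in $G_2$, because the lemma applies to every sequence of graphs.

The coins on the added edges can be sent cheaply. Draw $n^2$ independent tables, each containing a coin for every edge that Step 3 might add. For a given $G_2$, each table admits a successful choice of the remaining coins with probability at least $1/2$. There are fewer than $2^{n^2}$ graphs on $[n]$, so one fixed list of tables serves them all. Send the index of a table, in $O(\log n)$ bits, and the kept edges of $G_2$.

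*Step 5: decode.* The decoder now knows $K$. It outputs the adjacency matrix of all the edges of $G$ that it received, plus the principal submatrix of $\tau f(K/\tau)$ on $[n]$. The error is a principal submatrix of $Z-\tau f(K/\tau)$. By (19), its norm is at most $(2+2\eta)\sqrt{q/2}\le\delta\sqrt d$ for large $n$.

Steps 2 and 4 send at most

$$e(G_1)-\tfrac12e(G_2)+n\le(1-\rho)\,e(G_1)+n$$

edges. Together with Step 1 and (1), the message length is at most

$$(1-\rho)\,e(G)\log n+o(B_n)\le(1-\rho+o(1))B_n .$$

Letting $\rho\to\delta^2/4$ completes the proof. ∎

### C. Proof of Corollary 1

*Part 1.* By the Chernoff and matrix Bernstein inequalities, w.h.p. all degrees are $(1+o(1))d$ and $\|A-\mathbb E[A\mid\mathbf X]\|=o(d)$. The conditional mean is within $O(d/n)$ of a matrix of rank at most $k$. So $L$ has $n-k$ eigenvalues equal to $(1+o(1))d$. Let $\Pi$ project onto the span of their eigenvectors.

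Sending the degrees converts a reconstruction of $A$ into one of $L$, and conversely. Let $E=L-\hat L$ be the error of a code under either criterion. The matrix $E-\Pi E\Pi$ has rank at most $2k$ and norm $O(n)$. It can therefore be sent to precision $n^{-5}$ in $O(n\log n)=o(B_n)$ bits.

Apart from rounding, the remaining error is $\Pi E\Pi$. On the range of $\Pi$, relative error $\varepsilon$ and norm error $\varepsilon d$ agree up to a factor $1+o(1)$.

To handle the rounding in (5), also send the connected components and project the reconstruction onto the range of $L$. Nonzero eigenvalues of $L$ are at least $n^{-2}$, so rounding adds relative error at most $n^{-3}$. The claim follows from Theorem 1 and the continuity of (4) in $\delta$.

*Part 2.* Take an ER graph with $d=2/\varepsilon^2$, and delete all edges at vertices of degree above $d+d^{3/4}$. By the Chernoff and Markov inequalities, w.h.p. there are at most $10n/d$ such vertices and $o(nd)$ such edges.

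The regularization theorem of [24] applies when edges are removed at no more than $10n/d$ vertices and the resulting degrees are $O(d)$. It states that w.h.p. the new adjacency matrix is within $O(\sqrt d)$ of $\mathbb EA$. Since $\mathbb EA\succeq-\frac dnI$, the trimmed graph has Laplacian norm at most $(1+o(1))d$.

A code satisfying (5) for the trimmed graph thus has norm error at most $(\sqrt2+o(1))\sqrt d$. Adding the degrees and the deleted edges, at a cost of $o(B_n)$ bits, gives a code for the ER graph. By (4), its length is at least $(\frac12-o(1))B_n$, and here $B_n=n\log n/\varepsilon^2$.

Finally, given a sketch that only answers queries, choose any graph consistent with it. Its Laplacian satisfies (5) with $(2+o(1))\varepsilon$ in place of $\varepsilon$. This gives the constant $\frac18$. ∎

## V. Conclusion and Future Work

We determined the leading term of the spectral rate-distortion function of the SBM, for fixed community parameters and diverging, subpolynomial degrees. When also $d\gg(\log n)^4$ and the error is $\delta\sqrt d$ with fixed $\delta\le\sqrt2$, one code attains the ER rate on all graphs of maximum degree at most $d$. In this range, no degree-bounded source is harder to compress, to leading order, than the ER graph.

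Several questions remain open. The ER graph stops being the worst case somewhere between $\delta^2=2$ and $\delta^2=24/7$, and we do not know where. Our converse uses tree-like neighbourhoods and does not reach polynomial degrees. The condition $d\gg(\log n)^4$ comes from Fact 2 and may be unnecessary. For the relative criterion (5) on arbitrary graphs we have proved only a lower bound, and it would be interesting to decide whether its constant $1/2$ can be attained.
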